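# Quickest Change Detection with Correlated Censoring Sensors: A Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimax quickest change detection in a network of censoring sensors with correlated Gaussian observations and no feedback. Before the change, each sensor may transmit in a fraction $\epsilon$ of the time slots. Duty cycling, which ignores the data, multiplies the unconstrained asymptotic delay by $1/\epsilon$. We show that this factor is the exact threshold for approximating the optimal delay. For every fixed $\epsilon\in(0,1)$, it is NP-hard to distinguish networks in which memoryless censoring is almost lossless from networks in which it is almost no better than duty cycling. If the sensors may use their past observations, the same distinction is undecidable. The proof encodes a two-prover game in the covariance matrix, so that memoryless sensors play the game classically and sensors with memory play it with entanglement. The converse covers all data-dependent transmission rules and rests on a dimension-free inequality for Fisher information matrices.

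## I. Introduction

Quickest change detection seeks an alarm rule with small delay and rare false alarms. In Lorden's minimax formulation [2], the optimal delay is asymptotic to $\ln\gamma/K$, where $\gamma$ is the average run length (ARL) to false alarm and $K$ is a Kullback–Leibler (K-L) divergence. Battery-powered sensors add a constraint on the number of transmissions. A censoring sensor meets this constraint by sending only selected observations [3].

Ren, Chen, Johansson and Shi [1] analyzed a memoryless censoring sensor without feedback. The asymptotically best stationary rule maximizes the post-censoring K-L divergence and stays silent on one interval of the likelihood ratio. Its design is therefore a scalar search. They noted that independent sensors can be treated similarly and left correlated sensors open.

This paper asks whether the optimal performance of a correlated network can be computed, even roughly. If all sensors transmit together in a fraction $\epsilon$ of the slots, the delay grows by the factor $1/\epsilon$. No scheme has a factor below $1$. We show that no algorithm can narrow this range for all Gaussian networks. The contributions are as follows.

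1. For memoryless sensors, it is NP-hard to decide whether the optimal factor is close to $1$ or close to $1/\epsilon$. The same gap holds for the stationary K-L maximization of [1]. (Theorem III.4 and Corollary 1)
2. For sensors with memory, this question is undecidable. There is also no computable bound on the memory needed to approximate the optimum within any factor below $1/\epsilon$. (Theorem III.4 and Corollary 2)
3. We prove that a large group of censoring sensors reveals essentially only two things about the sum of its observations. These are the slots in which almost all members transmit, and a fixed subspace of small dimension. (Lemmas 3 and 4)

The related literature is as follows. For independent sensors, any positive transmission rate gives first-order optimal delay if feedback [4] or local memory [5] is available. For dependent observations, Tsitsiklis and Athans [6] proved NP-hardness of exact decentralized detection on finite alphabets. Irregular optimal quantizers in correlated Gaussian noise appear in [7], and [8] studies fusion of dependent data under prescribed censoring rules. Undecidability is known for finite-state channels [9] and network coding [10]. The closest such result is the recent preprint [11], which encodes games in Gaussian interference channels to prove that capacity is uncomputable. To our knowledge, no approximation threshold or undecidability result was known for censoring.

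We use the theorem $\mathrm{MIP}^*=\mathrm{RE}$ [12]. Other borrowed ideas are the encoding of games by linear equations [13], the use of color symmetry to balance a game [14], and additive sharing as protection against local leakage [15]. Lemma 3 refines Stam's inequality [16] by a Hermite argument of the kind used in [17]. The rescaling in Lemma 5 is in the spirit of Forster's transform [18].

Section II formulates the problem. Section III contains the results and proofs, Section IV gives examples, and Section V concludes.

*Notations:* $[n]=\{1,\dots,n\}$, and $\operatorname{avg}$ denotes a uniform average. For matrices, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_1$ is the trace norm, and $\preceq$ is the semidefinite order. Projections are orthogonal. A subset of $[n]$ is identified with its diagonal projection. $\mathbb D$ denotes K-L divergence, and $J(p)=\int|\nabla\ln p|^2p$ denotes Fisher information.

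## II. Problem Setup

### A. Minimax Detection with a Censoring Network

Sensor $i\in[N]$ observes a vector $X_{i,k}$ in slot $k$. The stacked observations are independent over time. Under $\mathbb P_\nu$ they have law $\mathcal N(0,\Sigma_0)$ for $k\le\nu$ and $\mathcal N(0,\Sigma_1)$ for $k>\nu$. A *network* is specified by the sensor dimensions and the distinct, rational, positive definite matrices $\Sigma_0,\Sigma_1$. Put
$$K=\mathbb D\big(\mathcal N(0,\Sigma_1)\,\|\,\mathcal N(0,\Sigma_0)\big).$$

A censoring policy consists of measurable decisions
$$\theta_{i,k}=\mu_{i,k}(X_{i,1},\dots,X_{i,k})\in\{0,1\}.$$
The fusion center receives $\theta_{i,k}$ and $\theta_{i,k}X_{i,k}$. It raises an alarm at a stopping time $T$ of these data.

A policy has *frame length* $d$ if time is cut into consecutive frames of $d$ slots and each decision uses only the current frame. Thus $d=1$ means memoryless, possibly time-varying, rules. We write $d=\infty$ for unrestricted policies.

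Let $\mathcal F_\nu$ be generated by all observations up to slot $\nu$. Lorden's delay is
$$\mathcal D_L=\sup_{\nu\ge0}\operatorname*{ess\,sup}\,\mathbb E_\nu[(T-\nu)^+\mid\mathcal F_\nu].$$
Fix a rational $\epsilon\in(0,1)$. The constraints are
$$\gamma\le\mathbb E_\infty T<\infty,\qquad \mathbb E_\infty\sum_{k\le T}\theta_{i,k}\le\epsilon\,\mathbb E_\infty T\quad\text{for every }i.\tag{1}$$
For stationary memoryless rules, Wald's identity reduces the second constraint to $\mathbb E_\infty\theta_{i,1}\le\epsilon$, as in [1].

### B. The Price of the Energy Constraint

Let $\mathcal D_d^*(\gamma)$ be the infimum of $\mathcal D_L$ under (1) over policies of frame length $d$. Define
$$\underline\rho_d=\liminf_{\gamma\to\infty}\frac{K\mathcal D_d^*(\gamma)}{\ln\gamma},\qquad \overline\rho_d=\limsup_{\gamma\to\infty}\frac{K\mathcal D_d^*(\gamma)}{\ln\gamma}.$$

**Lemma 1.** *For every network and every $d$, $\;1\le\underline\rho_d\le\overline\rho_d\le1/\epsilon$.*

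*Proof.* The lower bound is Lorden's [2]. For the upper bound, let all sensors transmit when $\lfloor\epsilon k\rfloor>\lfloor\epsilon(k-1)\rfloor$, and run CuSum on those slots. ∎

Fix $0<\delta<(1/\epsilon-1)/2$. In each problem below, the input is a network promised to satisfy one of the two alternatives.

**Problem 1** (memoryless sensors). Decide whether $\overline\rho_1\le1+\delta$ or $\underline\rho_1\ge1/\epsilon-\delta$.

**Problem 2** (sensors with memory). Decide whether $\overline\rho_\infty\le1+\delta$ or $\underline\rho_\infty\ge1/\epsilon-\delta$.

## III. Main Results

We prove that Problem 1 is NP-hard and Problem 2 is undecidable. We first build a network from a game and show that a solution of the game gives almost lossless censoring. We then show that any substantial improvement on duty cycling yields a good strategy for the game.

### A. From Games to Networks

**Definition 1.** A *game* $\mathcal G$ consists of a finite set $V$, an alphabet $[q]$ with $q\ge2$, and a rational distribution on *tests* $(v,v',\pi,\pi')$. Here $v,v'\in V$ and $\pi,\pi':[q]\to[q]$. A random endpoint of a random test must be uniform on $V$. The size $|\mathcal G|$ is $q$ times the number of tests.

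A *solution* of dimension $d$ is a family of projections $P_{v,a}$ on $\mathbb R^d$, each of rank at most $2d/q$, such that
$$\sum_aP_{v,a}=I,\qquad \sum_{\pi(a)=b}P_{v,a}=\sum_{\pi'(a)=b}P_{v',a}\tag{2}$$
for every $v$, every test and every $b$. It is *diagonal* if all its matrices are diagonal.

The game is *$s$-sound in dimension $n$* if
$$\mathbb E_{\rm test}\sum_{\pi(a)=\pi'(a')}\operatorname{tr}(\Phi_{v,a}\Phi'_{v',a'})\le sn\tag{3}$$
for all real positive semidefinite $n\times n$ matrices with $\sum_a\Phi_{v,a}\preceq I$ and $\sum_a\Phi'_{v,a}\preceq I$ for every $v$.

**Lemma 2.**

*(a) For every $s>0$ there are arbitrarily large $q$ such that it is NP-hard to distinguish games on $[q]$ with a diagonal solution from games that are $s$-sound in dimension one.*

*(b) For every constant $C\ge1$, an algorithm maps each Turing machine to a finite list of games with $q\ge(C\ln|\mathcal G|)^C$. If the machine halts, some game in the list has a solution. Otherwise every game in the list is $(C\ln|\mathcal G|)^{-C}$-sound in every dimension.*

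*Proof.* In a projection game, the first player's answer determines the only accepted answer of the second. We use three known results.

- For some $c>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves a fraction $c$ of the edges monochromatic [19].
- For some $s_0<1$, an algorithm maps each Turing machine to a projection game with the following properties. If the machine halts, finite-dimensional projections satisfy (2), with no rank restriction. Otherwise the entangled value is at most $s_0$. This is the oracularized form of [12]; see also [20] and [21].
- For each $s_0<1$ there is $c'>0$ such that the $\ell$-fold product of a projection game of value at most $s_0$ has value at most $e^{-c'\ell}$. This holds for the classical value [22] and for the entangled value [20].

Measuring a maximally entangled state shows that entangled value at most $s$ implies (3) in every dimension. Classical value at most $s$ implies (3) for $n=1$. Complex projections become real under $\mathbb C^d\cong\mathbb R^{2d}$.

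Before taking products, split each question into equivalent copies in proportion to its probability, with equally many copies in total for the two players. This gives the uniformity required in Definition 1. It affects neither the values nor (2).

For (a), the first player receives a random edge and colors its ends differently. The second receives one end and names an ordered pair of distinct colors, of which only the first is checked. The value is at most $1-c/2$ in the negative case. In the positive case, the six permutations of a proper coloring give six perfect strategies that use every answer to every question once. Placing them on the diagonal gives a diagonal solution. Now take a large fixed product.

For (b), take an $\ell$-fold product, with alphabet $[q_0]$. For each table of positive integers with $\sum_an_{v,a}=2q_0$ for all $v$, form a game by splitting letter $a$ at $v$ into $n_{v,a}$ equivalent letters. This preserves soundness.

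If projections of dimension $d$ satisfy (2), some table has $n_{v,a}\ge q_0\operatorname{tr}P_{v,a}/d$ for all $v,a$. Tensor with a suitable identity and split each projection equally. The relative ranks are then at most $1/q_0=2/q$. Finally, $\ln|\mathcal G|$ grows linearly in $\ell$, while $q$ and the inverse soundness grow exponentially. A suitable $\ell$ can therefore be computed. ∎

We now construct the network. Its inputs are a game, a rational $\eta\in(0,1/100]$, and an integer $r\in[q]$. Put
$$\lambda=\frac{12q}{\eta^2},\quad L=\ln\Big(1+\frac{\lambda^2}{\eta}\Big),\quad \beta=\frac{\eta^2}{8L^2},\quad \xi=\frac{\eta}{8q\lambda^2},\quad z=\frac{111r}{\eta^5}.$$
Choose integers $u,m$ with
$$u\ge\eta^{-1}\ln(qm),\qquad m\ge10\ln(1/\xi)\ln(qm),\qquad m\ge20u/\beta,\tag{4}$$
and let $M=(4^mu)^2$. These integers can be computed from $q,\eta$, with $m=O(\ln^3q)$ for fixed $\eta$.

*Labels and types.* The labels are $\mathcal I=V\times[q]$. Identify $\mathcal I$ with a cyclic group. Let $w=2^t-1$ be the largest number of this form not exceeding $q/r$, so that $w\ge q/(3r)$.

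The types are $\Omega=\mathcal I^t$. For a type $\omega$, let $\omega(1),\dots,\omega(w)$ be the sums of the nonempty subsets of its coordinates. For uniform $\omega$, these labels are uniform and pairwise independent. Each label equals $\omega(j)$ for exactly $n_0=w|\mathcal I|^{t-1}$ pairs $(\omega,j)$.

For a vector-valued function $F$ on $\Omega$, let $F_i$ be its average over the pairs with $\omega(j)=i$, and let $\bar F$ be its overall mean. Pairwise independence makes the centered variables $\mathbb E[F\mid\omega(j)]-\bar F$ orthogonal. Bessel's and Jensen's inequalities give
$$\operatorname{avg}_i|F_i-\bar F|^2\le w^{-1}\operatorname{avg}_\omega|F(\omega)-\bar F|^2.\tag{5}$$

*Constraints.* Let $\mathcal C\subset\{0,\pm1\}^{\mathcal I}$ consist of the vectors
$$\mathbf 1_{\{v\}\times[q]}-\mathbf 1_{\{v'\}\times[q]},\qquad \mathbf 1_{\{v\}\times\pi^{-1}(b)}-\mathbf 1_{\{v'\}\times\pi'^{-1}(b)}.$$
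The first kind ranges over all pairs $v,v'$, and the second over all tests and letters. Put $\Lambda=(q+1)|V|/\eta$ and $\sigma^2=\eta|V|/n_0$.

*Sensors.* In each slot draw the following independent centered Gaussian variables:

- a signal $G$, of variance $2$ before the change and $3$ after it;
- interferences $U_c$, $c\in\mathcal C$, and noises $W_{\omega,j}$, all of variance $1$;
- shares $S_{\omega,l,j}$, $l\in[M]$, of variance $w\sigma^2$.

*Reference sensor* $(\omega,l)$ observes $(S_{\omega,l,j})_{j\in[w]}$. *Primary sensor* $i\in\mathcal I$ observes
$$Y_i=G+\Lambda\sum_{c\in\mathcal C}c_iU_c+\sum_{(\omega,j):\,\omega(j)=i}\Big(\sigma W_{\omega,j}+\sum_{l=1}^MS_{\omega,l,j}\Big).\tag{6}$$

The covariance matrices are rational and positive definite. For fixed $q$ and $\eta$, the construction takes polynomial time. The change does not affect the reference sensors. By data processing,
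$$K\le K_0:=\tfrac12\big(\tfrac12-\ln\tfrac32\big).$$

### B. Almost Lossless Censoring

**Theorem III.1.** *There is a constant $C_\eta$ with the following properties.*

*(a) If the game has a diagonal solution and $r\ge2/\epsilon$, then $\overline\rho_1\le K/(K_0-2\eta)$.*

*(b) If the game has a solution and $r\ge C_\eta\epsilon^{-1}\ln^3|\mathcal G|$, then $\overline\rho_\infty\le K/(K_0-2\eta)$.*

*Proof.* Tensor the solution with an identity so that $\epsilon d\ge1$. Regard $d$ consecutive values of each variable as a vector. Primary sensor $i$ forms $P_iY_i$, and reference sensor $(\omega,l)$ forms $\sum_jP_{\omega(j)}S_{\omega,l,j}$. Each of these vectors lies in a fixed subspace of dimension at most $2d/r$.

Subtract the sum of the reference vectors from the sum of the primary vectors and divide by $|V|$. By (2), the interference cancels, leaving
$$\tilde G=G+\frac{\sigma}{|V|}\sum_{\omega,j}P_{\omega(j)}W_{\omega,j}.$$
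Its covariance is $(2+\eta)I$ before the change and $(3+\eta)I$ after it. Its log-likelihood ratio is $\ell=a_0|\tilde G|^2-a_1$, with $0<a_0\le1/12$. The post-change mean of $\ell$ is at least $(K_0-\eta/24)d$.

In case (a), each sensor transmits its raw observations in the at most $2d/r\le\epsilon d$ slots on which its vector depends. The center obtains $\tilde G$. Set $\hat\ell=\ell$.

In case (b), every sensor's vector $x$ satisfies $\mathbb E|x|^2\le\Upsilon d$, where
$$\Upsilon=3+\Lambda^2|\mathcal C|+\eta|V|(1+Mw).$$
The sensor declares overflow if $|x|^2>\Upsilon dN/\eta^2$. Otherwise it quantizes $x$ with error at most $\eta\sqrt d/N$. A volume bound shows that $\kappa^{2d/r}$ messages suffice, where $\kappa=2+2\sqrt\Upsilon N^{3/2}/\eta^2$.

The construction gives $\ln\kappa=O(\ln^3|\mathcal G|)$. For a suitable $C_\eta$, a message therefore has at most $\lfloor\epsilon d\rfloor$ bits. The sensor conveys these bits by transmitting or staying silent in the first $\lfloor\epsilon d\rfloor$ slots of the next block.

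Some sensor overflows with probability at most $\eta^2$. In that event put $\zeta=0$. Otherwise the center has an estimate $\check G$ within $\eta\sqrt d$ of $\tilde G$, and it puts $\zeta=(|\check G|-\eta\sqrt d)^+$. Then $\zeta\le|\tilde G|$, and after the change
$$\mathbb E(|\tilde G|^2-\zeta^2)\le4\eta\sqrt d\,\mathbb E|\tilde G|+\eta\big(\mathbb E|\tilde G|^4\big)^{1/2}\le15\eta d.$$
Set $\hat\ell=a_0\zeta^2-a_1\le\ell$.

In both cases the block increments are i.i.d. in each regime. They satisfy $\mathbb E_\infty e^{\hat\ell}\le1$ and have post-change mean at least $(K_0-2\eta)d$. CuSum with threshold $\ln\gamma$ has finite ARL at least $\gamma$ and delay at most $(1+o(1))\ln\gamma/(K_0-2\eta)$ [2]. The block containing the change and the transmission lag add only $O(d)$. Alarms occur at block ends, so the energy constraint holds pathwise. ∎

### C. What a Group of Censoring Sensors Can Reveal

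Let $(S_l,Z_l)$ be i.i.d., where $S_l$ is a random vector and $Z_l$ is arbitrary side information. Let $W$ be an independent standard Gaussian vector. Define
$$P(h,\tau)=\operatorname{Cov}\mathbb E\big[W\mid S_1+\dots+S_h+\sqrt\tau W,\ Z_1,\dots,Z_h\big].$$
This is $\tau$ times the conditional Fisher information matrix of the noisy sum, and $0\preceq P(h,\tau)\preceq I$.

**Lemma 3.** *Put $P=P(2h,2\tau)$, $P'=P(h,2\tau)$ and $P''=P(h,\tau)$. Then $P\preceq P'$, $P\preceq P''$, and*
$$P-P^2\preceq2(P'-P)+2(P''-P).\tag{7}$$
*Consequently, for $0<\alpha\le1$,*
$$\max\{\operatorname{tr}(P')^\alpha,\operatorname{tr}(P'')^\alpha\}\ge\operatorname{tr}P^\alpha+\frac\alpha5\big(\operatorname{tr}P^\alpha-\operatorname{tr}P\big).\tag{8}$$

*Proof.* Let $A_1,A_2$ be the two halves of the $2h$ pairs. Write $W=(W_1+W_2)/\sqrt2$ with independent standard $W_1,W_2$. Fix a vector $x$. Let $F$ be the conditional mean of $x^TW$ given the data defining $P$. Thus $F$ is a function of $(A_1,A_2,W)$, and $\mathbb EF^2=x^TPx$.

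Revealing $A_2$ improves $F$ to an estimate $F'$ that depends only on $(A_1,W)$, with
$$\mathbb E(F'-F)^2=x^T(P'-P)x.$$
The same holds with the halves exchanged. Put $f(W)=\mathbb E[F\mid W]$. The Efron–Stein inequality, conditionally on $W$, gives
$$\mathbb E(F-f(W))^2\le2x^T(P'-P)x.$$

Alternatively, reveal the two half-sums separately, with noises $\sqrt\tau W_1$ and $\sqrt\tau W_2$. The improved estimate $F''$ is a function of $(A_1,W_1)$ plus a function of $(A_2,W_2)$, and
$$\mathbb E(F''-F)^2=x^T(P''-P)x.$$
Conditioning on $(W_1,W_2)$ shows that $f(W)$ is within squared distance $x^T(P''-P)x$ of an additive function of $W_1,W_2$.

Expand $f=\sum_{j\ge1}f_j$ by Hermite degree. Its squared distance from the additive functions is $\sum_j(1-2^{1-j})\mathbb Ef_j^2$. Hence
$$\sum_{j\ge2}\mathbb Ef_j^2\le2x^T(P''-P)x.$$
Finally, $f_1(W)=x^TPW$ has variance $x^TP^2x$. Adding the three contributions to $\mathbb EF^2$ proves (7). The two error identities also prove the monotonicity claims.

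For $\Delta\succeq0$, the increment
$$\operatorname{tr}(A+\Delta)^\alpha-\operatorname{tr}A^\alpha=\alpha\int_0^1\operatorname{tr}\big[\Delta(A+y\Delta)^{\alpha-1}\big]dy$$
is nonincreasing in $A\succ0$, by the Löwner–Heinz inequality. This extends to $A\succeq0$ by continuity. Together with (7), it gives
$$\operatorname{tr}(P')^\alpha+\operatorname{tr}(P'')^\alpha\ge\operatorname{tr}P^\alpha+\operatorname{tr}\big(P+\tfrac12(P-P^2)\big)^\alpha.$$
For $p\in[0,1]$, we have $(p+p(1-p)/2)^\alpha\ge p^\alpha+0.4\alpha(p^\alpha-p)$. This proves (8). ∎

Now consider the $M$ reference sensors of one type during $n$ slots. Sensor $l$ observes an array $S_l\in\mathbb R^{[w]\times[n]}$. Its transmission pattern may be any measurable function of the entire array. Let $Z_l$ consist of the pattern and the transmitted entries.

**Lemma 4.** *Let $A$ be the set of slots in which the average transmission probability of these sensors is at most $1-\eta$. Let $W$ be an independent standard Gaussian array. The restriction of*
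$$\tilde W=\mathbb E\Big[W\,\Big|\,\sigma W+\sum_lS_l,\ Z_1,\dots,Z_M\Big]$$
*to $[w]\times A$ has covariance at most $2(\Pi+\xi I)$, for some projection $\Pi$ of rank at most $\beta n$.*

*Proof.* Revealing more information increases the covariance of a conditional mean. Append to $Z_l$ all entries outside $A$, and work on $[w]\times A$.

Form a *batch* by drawing $u$ sensor indices independently and uniformly, each with a fresh copy of its data. Apply Lemma 3 to i.i.d. batches. The summand is the sum of a batch's arrays. The side information consists of its indices and their $Z_l$. Put
$$P_{j,i}=P(2^{2m-j},2^{-i}\sigma^2),\qquad 0\le i\le j\le2m.$$
The $4^mu$ indices used in $P_{0,0}$ are distinct with probability at least $1/2$. On that event, the experiment is the original one with all other arrays revealed. The covariance in the lemma is therefore at most $2P_{0,0}$.

We next bound traces for a single batch. In each slot with a silent member, hide the entries of the first silent member and reveal all others. The expected number of slots of $A$ without a silent member is at most $(1-\eta)^un$. By (4), these slots contribute at most $n/m$ to the trace.

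Let $p$ be the conditional law of the hidden entries, and let $\varphi$ be the centered Gaussian law of the same dimension and variance $w\sigma^2$. Given the indices, conditioning on a collection of patterns of probability $\varpi$ produces a density bounded by $1/\varpi$. The chain rule therefore bounds $\mathbb E\,\mathbb D(p\|\varphi)$ by the entropy of the patterns, which is at most $un\ln2$.

Write $p_\tau=p*\mathcal N(0,\tau I)$, and let $\mathsf h$ denote differential entropy. De Bruijn's identity [16] and Gaussian cross-entropy give
$$\frac12\int_0^{\sigma^2}J(p_\tau)\,d\tau=\mathsf h(p_{\sigma^2})-\mathsf h(p)\le\mathbb D(p\|\varphi)+\frac n2.$$
Since $J(p_\tau)$ is nonincreasing, the levels $\tau_i=2^{-i}\sigma^2$ satisfy
$$\sum_{i\ge0}\tau_i\,\mathbb EJ(p_{\tau_i})\le4un\ln2+2n\le5un.$$
Also $\operatorname{tr}P_{2m,i}\le n/m+\tau_i\mathbb EJ(p_{\tau_i})$.

For $j\le m$, Lemma 3 gives $P_{j,i}\preceq P_{2m,i'}$ whenever $i\le i'\le i+m$. Averaging over $i'$ yields
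$$\operatorname{tr}P_{j,i}\le\chi:=(1+5u)n/m.$$

Take $\alpha=1/\ln(1/\xi)$. Starting at $(0,0)$, move $m$ times from $(j,i)$ to whichever of $(j+1,i)$ and $(j+1,i+1)$ has the larger value of $\operatorname{tr}P^\alpha$. By (8),
$$\operatorname{tr}P_{0,0}^\alpha\le\chi+(1+\alpha/5)^{-m}wn\le7un/m.$$
Each eigenvalue at least $\xi$ contributes at least $1/e$ to the left side. There are thus at most $20un/m\le\beta n$ such eigenvalues. Let $\Pi$ project onto their eigenspaces. ∎

### D. From Low Rank to Strategies

Lemma 4 gives each type its own exceptional slots and its own subspace. The next lemma replaces these by common exceptions and a small subspace for each label.

**Lemma 5.** *Let $C_i$, $i\in\mathcal I$, be $n\times n$ matrices whose rows in a set $B$ vanish. For each type, let $A_\omega\subseteq[n]$ and let $H_\omega$ be a projection of rank at most $\beta n$. Suppose that every $k\notin B$ belongs to $A_\omega$ for at least a fraction $\eta$ of the types, and that*
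$$\operatorname{avg}_i\|C_i\|^2\le\frac n{\eta q},\qquad \operatorname{avg}_{\omega,j}\|A_\omega C_{\omega(j)}(I-H_\omega)\|^2\le\frac{2\xi n}{\eta q}.\tag{9}$$
*Then there are projections $\Pi_*$ and $\Pi_i$ with*
$$\operatorname{tr}(I-\Pi_*)\le\eta n,\qquad \operatorname{avg}_i\operatorname{tr}\Pi_i\le\frac{37n}{\eta^2w},\qquad \operatorname{avg}_i\|(I-\Pi_i)C_i\Pi_*\|^2\le\frac{\eta^2n}{q^2}.$$

*Proof.* Let $B_i$ be the set of $k\notin B$ that belong to $A_\omega$ for less than a fraction $\eta/2$ of the pairs with $\omega(j)=i$. By (5) and Chebyshev's inequality,
$$\operatorname{avg}_i|B_i|\le n/(\eta^2w).$$

For an invertible contraction $Q$, define
$$\Theta_i=\lambda(I-B_i)C_iQ,\qquad f(Q)=\operatorname{avg}_i\ln\det(I+\Theta_i^T\Theta_i).$$
Choose $Q$ to minimize
$$\Psi(Q)=\ln\big(f(Q)+n/w\big)-\frac L{\eta n}\ln\det(Q^TQ).$$
A minimizer exists because $\Psi\to\infty$ as $\det Q\to0$. Since $f(I)\le\lambda^2n/(\eta q)$, comparison with the identity gives
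$$-\ln\det(Q^TQ)\le\eta n.\tag{10}$$

Put
$$E_i=I-(I+\Theta_i^T\Theta_i)^{-1},\qquad \tilde E_i=I-(I+\Theta_i\Theta_i^T)^{-1},\qquad y=\operatorname{avg}_i\operatorname{tr}E_i.$$
We claim that $y\le18n/(\eta^2w)$.

First suppose that the rows of a matrix $\Theta$ indexed by $A$ lie in the range of a projection $H$. Then $\Theta^TA\Theta+H$ has rank $\operatorname{tr}H$ and is bounded by $I+\Theta^T\Theta$. Hence
$$\operatorname{tr}\big[(I+\Theta^T\Theta)^{-1}(\Theta^TA\Theta+H)\big]\le\operatorname{tr}H.$$
With $E,\tilde E$ defined from $\Theta$ as above, this says $\operatorname{tr}(EH)\ge\operatorname{tr}(A\tilde E)$.

Both $E$ and $\tilde E$ are 1-Lipschitz functions of $\Theta$ in Frobenius norm. To see this, apply $x^2/(1+x^2)$, whose Lipschitz constant is below $1/\sqrt2$, to the symmetric dilation of $\Theta$.

Let $H'_\omega$ project onto the row space of $H_\omega Q$. For $\omega(j)=i$, apply the preceding inequality to $\Theta_i-\lambda A_\omega(I-B_i)C_i(I-H_\omega)Q$. We obtain
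$$\operatorname{tr}(E_iH'_\omega)\ge\operatorname{tr}(A_\omega\tilde E_i)-2\lambda\sqrt n\,\|A_\omega C_i(I-H_\omega)\|.$$
The rows of $\Theta_i$ in $B\cup B_i$ vanish. Averaging and using (9) therefore gives, in the notation of (5),
$$\operatorname{avg}_i\operatorname{tr}(E_iH'_i)\ge\eta y/2-n/w.$$
By (5) and Cauchy–Schwarz, replacing $H'_i$ by the mean $\bar H'$ costs at most $\sqrt{yn/w}\le\eta y/4+n/(\eta w)$. Thus
$$\operatorname{avg}_i\operatorname{tr}(E_i\bar H')\ge\frac{\eta y}4-\frac{2n}{\eta w}.\tag{11}$$

The matrices $Qe^{-\tau\bar H'/2}$, $\tau\ge0$, are contractions. Differentiating $\Psi$ along them at $\tau=0$ and using minimality gives
$$\operatorname{avg}_i\operatorname{tr}(E_i\bar H')\le\frac{L\beta}{\eta}\big(f(Q)+n/w\big).$$
For $x\ge0$, we have $\ln(1+x)\le Lx/(1+x)+e^{-L}x$. This follows from $\ln(1+x)\le\frac{x}{1+x}(1+\ln(1+x))$ and the tangent bound for the logarithm at $e^L$. By (9), it implies $f(Q)\le Ly+n/w$. The left side of (11) is therefore at most $\eta y/8+\eta n/(4w)$, which proves the claim.

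Let $\Pi_*$ project onto the left singular vectors of $Q$ with singular value at least $1/2$. By (10), its corank is at most $\eta n$. Also $\Pi_*=QQ'$ for a matrix $Q'$ of operator norm at most $2$.

Let $\Pi_i$ be $B_i$ plus the projection onto the left singular vectors of $\Theta_i$ with singular value at least $1$. These two projections are orthogonal to each other, and
$$\operatorname{tr}\Pi_i\le|B_i|+2\operatorname{tr}E_i,\qquad \|(I-\Pi_i)C_i\Pi_*\|^2\le8\operatorname{tr}E_i/\lambda^2.$$
Averaging completes the proof. ∎

**Lemma 6.** *Suppose that the game is $z^{-6}$-sound in dimension $n$. Let $\Pi_{v,a}$ be projections on $\mathbb R^n$ with $\operatorname{avg}_v\sum_a\operatorname{tr}\Pi_{v,a}\le\eta^3zn$. For each test there are projections $R$ and $F_b$, $b\in[q]$, such that $\mathbb E_{\rm test}\operatorname{tr}(I-R)\le2\eta^3n$ and*
$$\mathbb E_{\rm test}\sum_a\Big(\|F_{\pi(a)}R\Pi_{v,a}\|^2+\|(I-F_{\pi'(a)})R\Pi_{v',a}\|^2\Big)\le4\eta^3n.$$

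*Proof.* Put $Q_v=\sum_a\Pi_{v,a}$. Let $R_v$ and $R'_v$ be its spectral projections on $[0,z]$ and $[0,z^3]$, respectively. The matrices
$$\Phi_{v,a}=R_v\Pi_{v,a}R_v/z,\qquad \Phi'_{v,a}=R'_v\Pi_{v,a}R'_v/z^3$$
are admissible in (3).

For a test, let $R$ project onto the intersection of the ranges of $R_v$ and $R'_{v'}$. Its corank is at most $(\operatorname{tr}Q_v+\operatorname{tr}Q_{v'})/z$, which gives the first assertion. Define
$$Q_b=\sum_{\pi(a)=b}\Pi_{v,a},\qquad Q'_b=\sum_{\pi'(a)=b}\Pi_{v',a}.$$
Since $\sum_b\operatorname{rank}Q_b\le\operatorname{tr}Q_v$, Cauchy–Schwarz and (3) yield
$$\mathbb E_{\rm test}\sum_b\|Q_b^{1/2}R_vR'_{v'}(Q'_b)^{1/2}\|_1\le\sqrt{2\eta^3zn\cdot z^{-2}n}\le2\eta^3n.$$

Write $R_vR'_{v'}=R+\Delta\Delta'$, with $\Delta=R_v-R$ and $\Delta'=R'_{v'}-R$. The rank of $\Delta$ is at most $\operatorname{tr}Q_{v'}/z^3$, so $\operatorname{tr}(\Delta Q_v)\le\operatorname{tr}Q_{v'}/z^2$. Consequently,
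$$\sum_b\|Q_b^{1/2}\Delta\Delta'(Q'_b)^{1/2}\|_1\le\sqrt{\operatorname{tr}(\Delta Q_v)\operatorname{tr}Q_{v'}}\le\operatorname{tr}Q_{v'}/z.$$
It follows that $\mathbb E_{\rm test}\sum_b\|Q_b^{1/2}R(Q'_b)^{1/2}\|_1\le4\eta^3n$.

For $A,A'\succeq0$, the Powers–Størmer inequality [23] gives
$$\tfrac12\big(\operatorname{tr}A+\operatorname{tr}A'-\|A-A'\|_1\big)\le\|A^{1/2}(A')^{1/2}\|_1.$$
The left side equals $\operatorname{tr}(FA)+\operatorname{tr}((I-F)A')$ when $F$ projects onto the negative eigenspace of $A-A'$. Apply this with $A=RQ_bR$ and $A'=RQ'_bR$. By polar decomposition, the right side is $\|Q_b^{1/2}R(Q'_b)^{1/2}\|_1$. Summing over $b$ proves the lemma. ∎

### E. Lower Bound on the Detection Delay

Consider $n$ slots and arbitrary transmission patterns as in Lemma 4. Give the center all primary observations $Y$, together with all reference data $Z$. Let $B$ be the set of slots in which the average transmission probability over all reference sensors exceeds $1-2\eta$.

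Let $\mathbb Q_g$ be the law of $(G_B,Y,Z)$ when the signal has variance $3$ in $B$ and variance $g$ outside $B$. The next theorem says that the slots outside $B$ carry almost no information.

**Theorem III.2.** *If the game is $z^{-6}$-sound in dimension $n$, then $\mathbb D(\mathbb Q_3\|\mathbb Q_2)\le\eta n$.*

*Proof.* We first bound an estimation quantity, with $g=1$. Put
$$\hat G=\mathbb E[(I-B)G\mid G_B,Y,Z],\qquad \Gamma=\operatorname{Cov}\hat G\preceq I.$$

*Step 1: Linear constraints.* Let $W_i$ be any one of the noises $W_{\omega,j}$ with $\omega(j)=i$. Define
$$C_i=\frac{|V|}{\sigma}(I-B)\,\mathbb E[W_i\hat G^T].$$
In a slot outside $B$, the following Gaussian variables are uncorrelated with $G_B$, $Y$ and all shares:

- the difference between two choices of $W_i$;
- $G-\sigma^{-1}\sum_iW_i$;
- $U_c-\Lambda\sigma^{-1}\sum_ic_iW_i$, for $c\in\mathcal C$.

They are therefore independent of $\hat G$. Thus $C_i$ does not depend on the choice of $W_i$, and
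$$\Gamma=\frac1{|V|}\sum_iC_i,\qquad \Big\|\sum_ic_iC_i\Big\|_1\le\frac{|V|}{\Lambda}\mathbb E|U_c||\hat G|\le\frac{\eta n}{q+1}.\tag{12}$$
In particular, $\|\Gamma-\sum_aC_{v,a}\|_1\le\eta n/(q+1)$ for every $v$.

*Step 2: Low rank.* Let $O_\omega$ consist of $\sigma W_\omega+\sum_lS_{\omega,l}$ and the reference data of type $\omega$. These blocks are independent of each other and of $(G,U)$. Together with $(G,U)$, they determine $\hat G$. Put
$$\hat G_\omega=\mathbb E[\hat G\mid O_\omega],\qquad \tilde W_\omega=\mathbb E[W_\omega\mid O_\omega].$$
Then
$$\sum_\omega\mathbb E|\hat G_\omega|^2\le n,\qquad \mathbb E[W_\omega\hat G^T]=\mathbb E[\tilde W_\omega\hat G_\omega^T].$$
For any random vectors $x,x'$ with $x$ centered and $\operatorname{Cov}x\preceq aI$, Cauchy–Schwarz gives $\|\mathbb E[x(x')^T]\|^2\le a\,\mathbb E|x'|^2$. Applying this with $a=1$ and summing over types proves the first inequality in (9).

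Let $A_\omega$ and $\Pi_\omega$ be given by Lemma 4. Let $\mathbf C_\omega$ be the restriction of $\mathbb E[W_\omega\hat G^T]$ to the rows $[w]\times A_\omega$. Let $H_\omega$ project onto the row space of $\Pi_\omega\mathbf C_\omega$. Its rank is at most $\beta n$, and
$$\|\mathbf C_\omega(I-H_\omega)\|^2\le\|(I-\Pi_\omega)\mathbf C_\omega\|^2\le2\xi\,\mathbb E|\hat G_\omega|^2.$$
This proves the second inequality in (9).

For $k\notin B$, the average silence probability is at least $2\eta$. Hence $k\in A_\omega$ for at least a fraction $\eta$ of the types. Lemma 5 now provides $\Pi_*$ and $\Pi_i$. Since $37q/(\eta^2w)\le\eta^3z$, Lemma 6 also applies.

*Step 3: The trace of $\Gamma$.* For each test,
$$\operatorname{tr}\Gamma\le\operatorname{tr}(I-R)+\operatorname{tr}(I-\Pi_*)+\operatorname{tr}(R\Gamma\Pi_*).$$
Replace $\Gamma$ by $\sum_aC_{v,a}$. For each $b$, insert $F_b+(I-F_b)$ and use (12) to replace $v$ by $v'$ in the second part. This gives
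$$\operatorname{tr}(R\Gamma\Pi_*)\le\sum_a\operatorname{tr}(F_{\pi(a)}RC_{v,a}\Pi_*)+\sum_a\operatorname{tr}\big((I-F_{\pi'(a)})RC_{v',a}\Pi_*\big)+\eta n.$$
For any contraction $H$,
$$\operatorname{tr}(HC_i\Pi_*)\le\|H\Pi_i\|\,\|C_i\|+\sqrt n\,\|(I-\Pi_i)C_i\Pi_*\|.$$
Average over tests and apply Cauchy–Schwarz, (9), and Lemmas 5 and 6. The two sums contribute at most $(\sqrt8+2)\eta n$. Altogether,
$$\operatorname{tr}\Gamma\le(2\eta^3+\eta+\eta+\sqrt8\,\eta+2\eta)n\le7\eta n.\tag{13}$$

*Step 4: Divergence.* Fix a primary sensor $i_0$. Let $O$ consist of $G_B$, $Z$, the entries of $Y_{i_0}$ in $B$, and all differences $Y_i-Y_{i_0}$. The law of $O$ does not depend on $g$. Given $O$, the remaining entries of $Y_{i_0}$ have law $p_g=p*\mathcal N(0,gI)$, where $p$ does not depend on $g$. Moreover, $\mathbb EJ(p_1)=\operatorname{tr}\Gamma$.

Let $\mathsf W_2$ denote quadratic Wasserstein distance. Joint convexity of divergence gives
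$$\mathbb D(p_3\|p_2)\le\tfrac12\mathsf W_2(p_2,p_1)^2,$$
because $p_3,p_2$ are obtained from $p_2,p_1$ by adding standard Gaussian noise. The heat flow has velocity $-\frac12\nabla\ln p_g$. The resulting transport bound [24] is
$$\mathsf W_2(p_2,p_1)\le\frac12\int_1^2\sqrt{J(p_g)}\,dg\le\frac12\sqrt{J(p_1)}.$$
Averaging over $O$ and using (13) gives $\mathbb D(\mathbb Q_3\|\mathbb Q_2)\le7\eta n/8$. ∎

**Theorem III.3.** *Suppose that $d<\infty$ and the game is $z^{-6}$-sound in dimension $d$, or that $d=\infty$ and it is $z^{-6}$-sound in every dimension. Put $\epsilon'=(\epsilon+\eta)/(1-2\eta)$. Then*
$$\underline\rho_d\ge\frac K{K_0}\cdot\frac{1-\sqrt\eta}{\epsilon'}\Big(1-\frac{\sqrt\eta}{\epsilon K_0}\Big).$$

*Proof.* Consider any scheme satisfying (1). Let $n$ be $(1-\sqrt\eta)\ln\gamma/(\epsilon'K_0)$, rounded down to a multiple of $d$, or to an integer if $d=\infty$. Divide time into windows of $n$ slots.

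Put a probability measure on pairs consisting of a window and its complete past. Do this by restricting $\mathbb P_\infty$ to $\{T>jn\}$ for window $j\ge0$ and dividing by $\mathbb E_\infty\lceil T/n\rceil$.

Under this measure, the conditional false alarm probability in the window has mean at most $n/\gamma$. The conditional expected number of transmissions per reference sensor has mean at most $\epsilon n+n^2/\gamma$. Here the rules are allowed to run to the end of the last window, which adds at most $n$ transmissions per sensor.

By Markov's inequality, for large $\gamma$ some window has a set of pasts of positive probability on which these two quantities are at most $n^2/\gamma$ and $(\epsilon+\eta)n$. Condition on such a past. Each reference pattern is now a function of that sensor's observations in the window, and $|B|\le\epsilon'n$.

Theorem III.2 gives $\mathbb D(\mathbb Q_3\|\mathbb Q_2)\le\eta n$. For finite $d$, apply it to the independent frames and add the divergences.

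Let $\mathcal A$ be the event of an alarm in the window. Let $\mathcal A'$ be its intersection with the event that the log-likelihood ratio of $G_B$ is at most $|B|K_0+n^{2/3}$. Chebyshev's inequality gives $\mathbb Q_3(\mathcal A\setminus\mathcal A')=o(1)$.

The law $\mathbb Q_2$ differs from the pre-change law only by the likelihood ratio of $G_B$. Therefore
$$\mathbb Q_2(\mathcal A')\le e^{|B|K_0+n^{2/3}}\,\frac{n^2}{\gamma}\le\gamma^{-\sqrt\eta+o(1)}.$$
Data processing gives $\mathbb Q_3(\mathcal A')\ln(1/\mathbb Q_2(\mathcal A'))\le\eta n+\ln2$. Hence
$$\mathbb Q_3(\mathcal A)\le\frac{\sqrt\eta}{\epsilon K_0}+o(1).$$
A change at the start of the window produces the law $\mathbb Q_3$, so $\mathcal D_L\ge n(1-\mathbb Q_3(\mathcal A))$. All error terms are uniform over schemes, and the result follows. ∎

### F. The Computational Threshold

**Theorem III.4.** *For every rational $\epsilon\in(0,1)$ and every $0<\delta<(1/\epsilon-1)/2$, Problem 1 is NP-hard and Problem 2 is undecidable.*

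*Proof.* Fix a small rational $\eta$, depending only on $\epsilon,\delta$.

For Problem 1, take $r=\lceil2/\epsilon\rceil$ and apply Lemma 2(a) with $s=z^{-6}$ and $q\ge r$. For Problem 2, take an integer $r$ of order $\ln^3|\mathcal G|$ satisfying Theorem III.1(b). Apply Lemma 2(b) with $C$ large enough that $r\le q$ and the soundness is at most $z^{-6}$. Construct the network for each game.

Compute $K-K_0$ to accuracy $\eta$, which takes polynomial time. Discard the network if the estimate is below $-3\eta$. By Theorem III.1 and Lemma 1, a game with the required solution has $K\ge K_0-2\eta$, so its network is retained. Every retained network has $K_0-4\eta\le K\le K_0$.

For a game with the required solution, Theorem III.1 gives $\overline\rho\le K_0/(K_0-2\eta)$. For a sound game with a retained network, the bound in Theorem III.3 tends to $1/\epsilon$ as $\eta\to0$. For small $\eta$, these bounds imply the two alternatives in the problems.

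An algorithm for Problem 1 therefore decides the NP-hard problem in Lemma 2(a), with polynomial overhead.

Suppose Problem 2 had an algorithm. Run it in parallel on the retained networks in the finite list, and also simulate the Turing machine. If the machine does not halt, every network satisfies the second alternative, so all runs finish with that answer. If it halts, some network satisfies the first alternative, so this cannot happen, and the simulation finishes instead. This decides the halting problem. ∎

**Remark 1.** The constant estimate $1/\epsilon$ bounds the optimal factor from above within ratio $1/\epsilon$, by Lemma 1. Theorem III.4 rules out every smaller constant ratio. For memoryless sensors this applies to polynomial-time algorithms, unless $\mathrm P=\mathrm{NP}$. For sensors with memory it applies to all algorithms.

The stationary design problem of [1] has the same gap. In the next statement we allow singular covariance matrices with a common range.

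**Corollary 1.** *Let $K^*$ be the supremum of the post-censoring K-L divergence over stationary memoryless rules with $\mathbb E_\infty\theta_{i,1}\le\epsilon$. For $0<\delta<(1-\epsilon)/2$, it is NP-hard to distinguish $K^*\ge(1-\delta)K$ from $K^*\le(\epsilon+\delta)K$.*

*Proof.* Use the networks retained for Problem 1. Append to every sensor's observation one common, independent Gaussian coordinate that is unaffected by the change. This leaves $K$ unchanged.

Given a diagonal solution, the sensors use this coordinate to select a uniform position in $[d]$. They follow the schedule of Theorem III.1(a) at that position. The center learns the coordinate from any transmission, and $K^*\ge K_0-2\eta$.

For a sound game, condition on the coordinate and apply Theorem III.2 with $n=1$. The set $B$ is nonempty with probability at most $\epsilon/(1-2\eta)$. Thus $K^*\le\epsilon K_0/(1-2\eta)+\eta$. Choose $\eta$ small. ∎

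**Corollary 2.** *Fix $1\le c<1/\epsilon$. No algorithm maps every network to a finite frame length $d$ with $\overline\rho_d\le c\,\overline\rho_\infty$.*

*Proof.* Choose $\delta$ with $c(1+\delta)<1/\epsilon-\delta$. Apply such an algorithm to the networks retained for Problem 2. If the machine halts, Theorem III.3 shows that some game is not $z^{-6}$-sound in the dimension returned for its network. Otherwise every game is sound in every dimension. Soundness in a given dimension is a first-order statement over the reals, and is decidable by Tarski's theorem. This would decide halting. ∎

## IV. Examples

*Example 1.* In Lemma 3, take scalar $S_l\sim\mathcal N(0,y)$, no side information, and $h=\tau=1$. Then $P=P''=1/(1+y)$ and $P'=2/(2+y)$. Inequality (7) becomes
$$\frac y{(1+y)^2}\le\frac{2y}{(1+y)(2+y)}.$$
The ratio of the two sides tends to one as $y\to0$. The coefficient of $P'-P$ therefore cannot be reduced.

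*Example 2.* Consider the projection game of the Mermin–Peres magic square [25]. One player fills a row or column with the prescribed parity, and the other gives the value of one of its cells. The classical value is below one. A four-dimensional strategy is perfect and has uniform answers. After each answer of the second player is split into two, it gives a solution in the sense of Definition 1.

Make the questions uniform as in Lemma 2 and take a sufficiently large product. Theorem III.1(b) then applies, and so does Theorem III.3 with $d=1$. The resulting explicit network satisfies
$$\overline\rho_\infty\le1+\delta,\qquad \underline\rho_1\ge1/\epsilon-\delta.$$
Memory thus recovers essentially the whole factor $1/\epsilon$, although the reference sensors never see the change. This example does not use $\mathrm{MIP}^*=\mathrm{RE}$.

## V. Conclusion and Future Work

We determined the approximation threshold for the asymptotic Lorden delay of correlated Gaussian censoring networks without feedback. It is the duty-cycling factor $1/\epsilon$, for every fixed transmission rate. Improving on it is NP-hard for memoryless sensors and impossible for sensors with memory. The efficient design available for one sensor [1] therefore has no general counterpart for correlated networks.

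These are worst-case results. The networks have many vector-valued sensors and strong interference, and the change is in the covariance. It remains open whether the same threshold holds for scalar sensors, and which bounds on the number of sensors or the condition number of the covariance permit better approximation.
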